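# The limits of pruning for centered and median random forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centered and median random forests cut each node along a randomly drawn feature. For Lipschitz functions of $S\ge2$ features, the best known exponent in their mean squared error is due to Klusowski, who analyzed trees of constant depth. We show that this exponent can be improved by changing only where the branches stop, and we determine exactly how far. Let $y$ be the real root of $y^3+2(S-1)y=2S$, and let $\beta_S=2\log_2y$. With a simple stopping rule, median forests have error $O(n^{-\beta_S})$ and centered forests have error $O(n^{-\beta_S}(\log n)^{-(1+(S-2)\beta_S)/2})$. The second rate is optimal up to a constant among all prunings of centered trees that are independent of the training sample, even if the regression function is linear and known to the pruner. We also prove that no rule for placing cuts gives a larger exponent, provided that the position of a cut does not depend on the feature just drawn. If the cuts and the stopping rule ignore all the features drawn, then Klusowski's exponent is the limit.

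## 1 Introduction

Much of the theory of Breiman's random forests [4] concerns simplified models in which the feature to be cut is drawn at random. In a *centered* forest [3, 5] the cut is made at the midpoint of the node. In a *median* forest [6] it is made at the empirical median. The known rates for these models are for trees in which every branch has the same length. Trees are often pruned to unequal depths, however, and this paper asks how much the rates can gain from that freedom.

The training sample $\mathcal D_n$ consists of $n\ge4$ independent and identically distributed pairs $(X_i,Y_i)$. We write $x^{(j)}$ for the $j$th coordinate of $x$.

**Assumption 1.** $X_i$ is uniform on $[0,1]^d$, and $Y_i=f(X_i)+\varepsilon_i$ with $\mathbb E[\varepsilon_i\mid X_i]=0$ and $\mathbb E[\varepsilon_i^2\mid X_i]=\sigma^2>0$.

**Assumption 2.** For a set $\mathcal S$ of $S\ge2$ features,
$$|f(x)|\le B,\qquad |f(x)-f(x')|\le L\sum_{j\in\mathcal S}|x^{(j)}-x'^{(j)}|.$$

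We call the features in $\mathcal S$ *strong* and the others *weak*. The case $S=d$ is allowed. The class of functions satisfying Assumption 2 is $\mathcal F$. The error of a predictor is
$$\mathcal R(f)=\mathbb E[(\widehat Y(X)-f(X))^2],$$
where $X$ is an independent uniform point. Lebesgue measure is denoted by $\lambda$ and the $L^2(\lambda)$ norm by $\|\cdot\|$. Positive constants $c,C$ may change from one occurrence to the next. Unless stated otherwise, they depend only on $d,S,B,L,\sigma$.

Klusowski [8, Theorem 2] proved that a centered forest of suitable constant depth, drawing features uniformly from $\mathcal S$, has error $O((n\log^{(S-1)/2}n)^{-\alpha_S})$, where
$$\alpha_S=\frac{2\gamma}{1+2\gamma},\qquad \gamma=-\log_2\Big(1-\frac1{2S}\Big).$$
He gave a lower bound with the same exponent for linear functions, and an upper bound $O(n^{-\alpha_d})$ for median forests. The minimax exponent is $2/(S+2)$ [16], which is larger than $\alpha_S$.

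**New contributions.** Let $y$ be the real root of
$$y^3+2(S-1)y=2S,\tag{1}$$
and set
$$\beta=\beta_S=2\log_2y,\qquad r_n=n^{-\beta}(\log n)^{-(1+(S-2)\beta)/2}.$$
Then $\alpha_S<\beta_S<2/(S+2)$ (Lemma 2). We prove the following.

(a) A stopping rule that compares the volume of a node with its longest side gives centered forests error $O(r_n)$ and median forests error $O(n^{-\beta})$. Both improve on [8] by a power of $n$ (Theorems 1 and 2).

(b) For centered trees, $r_n$ is the exact limit, including the logarithm. The lower bound holds for all split probabilities, subsample sizes and numbers of trees, and for a pruner who knows $f$ and sees the unpruned trees (Theorem 3).

(c) Moving the cuts cannot raise the exponent above $\beta_S$. The position of a cut may depend on the whole history of its node, as long as it does not depend on the feature drawn at that node (Theorem 4(a)).

(d) Any gain over $\alpha_S$ requires attention to which features have been cut. In particular, the exponent in [8] for median forests cannot be improved by any choice of constant depth and subsample size (Theorem 4(b)).

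**Related results.** The closest work is [8], which builds on Biau [3] and on Duroux and Scornet [6]. We borrow from it the idea of averaging over trees before squaring; see also Arlot and Genuer [1]. Mayala et al. [12] find the exact order of the variance of subsampled centered forests at constant depth.

Lin and Jeon [10] bound the variance of nonadaptive forests from below, and we use a version of their argument. Mahler [11] proves lower bounds for linear functions when cuts are uniform and stopping is by node size. His exponent exceeds $2/(d+2)$, so it does not separate those forests from the Lipschitz minimax rate. Bettinger, Portier and Saumard [2] show that centered and uniform trees have elongated cells. They also show that a centered tree nevertheless has almost sure pointwise error $n^{-1/(d+2)+o(1)}$. The mean squared error studied here behaves differently because it is governed by rare cells.

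The minimax rate can be reached by changing how features are selected, as in Mondrian forests [13], Ehrenfest forests [14] and split balancing [18]. We leave the selection unchanged. Stopping by comparing diameter with depth appears in Kpotufe's work on random projection trees [9], and Xu, Cai and Tan [17] study stopping rules for CART. To our knowledge, neither the exponent $\beta_S$ nor a matching lower bound over prunings has appeared before.

**Organization.** Section 2 defines the forests and their prunings. Section 3 proves the upper bounds and Section 4 the lower bounds. Appendix A contains three supporting lemmas.

## 2 Random forests

A tree partitions $[0,1]^d$ into boxes, called leaves, and may retain only a subsample of the observations. Its prediction
$$\widehat Y(x;\Theta)=\sum_{i=1}^nW_i(x)Y_i$$
is the mean response of the retained observations in the leaf $\mathbf t(x)$ containing $x$. If there are none, the leaf is *empty* and all the weights are zero. The randomization $\Theta$ is independent of $(\mathcal D_n,X)$. The weights may depend on $\Theta$ and $X_1,\dots,X_n$, but not on the errors $\varepsilon_i$. The forest is $\widehat Y(x)=\mathbb E_\Theta\widehat Y(x;\Theta)$.

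We grow trees without a limit on depth and prune them afterwards. Fix split probabilities $(p_j)_{1\le j\le d}$.

**Centered tree.**

(i) Start from $[0,1]^d$.

(ii) At each node, independently, draw feature $j$ with probability $p_j$.

(iii) Bisect the $j$th side of the node, and continue in both children.

**Median tree.**

(i) Retain $n_0$ observations, drawn without replacement, and start from $[0,1]^d$.

(ii) Draw features as above.

(iii) Cut at the observation of the node whose $j$th coordinate is the (lower) median, pass this observation to neither child, and continue in both children.

With this convention, given the cuts made so far, the observations in a node of a median tree are independent and uniform on that node.

Let $\mathbf t_0\supset\mathbf t_1\supset\cdots$ be the nodes containing a given point. Let $J_s$ be the feature along which $\mathbf t_{s-1}$ is cut, and put $K_j(s)=\#\{i\le s:J_i=j\}$. In both models the $J_s$ are independent with law $(p_j)$.

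A *pruning* selects a finite subtree containing the root, whose leaves partition the cube. We write $T$ for the depth of the leaf containing the point. We consider two kinds of pruning, both of which may inspect the entire unpruned tree.

- A **response-free pruning** is any function of $\Theta$ and $X_1,\dots,X_n$.
- An **oracle pruning** is any function of $\Theta$ and $f$. In this case we require the unpruned tree and the subsample to be functions of $\Theta$ alone. Pruning on an independent second sample is an example, since that sample can be simulated from $f$ and extra randomness.

Our upper bounds use one explicit pruning, with an integer parameter $m\ge1$.

**Balanced stopping.** Draw features uniformly from $\mathcal S$, and stop each branch at depth
$$\tau=\min\Big\{s:\ s+2\min_{j\in\mathcal S}K_j(s)\ge m\Big\}.\tag{2}$$

**Remark 1.** In a centered tree, (2) stops at the first node $\mathbf t$ whose longest strong side $\ell$ satisfies $\ell^2\le 1/(2^m\lambda(\mathbf t))$. For $2^m\approx n$, this is where the squared bias of the node falls below its variance. Elongated nodes are therefore cut further than nearly cubical ones. They dominate the bias of the forest, but they are rare, so the extra cuts cost little variance. The choice of split probabilities is the tuned choice of [3, 8]. When $S=d$, it requires no knowledge of $f$.

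## 3 Main results

Put $\overline Y(x)=\sum_i\mathbb E_\Theta[W_i(x)]f(X_i)$ and $V(x)=\mathbb E\sum_i(\mathbb E_\Theta W_i(x))^2$. The error splits into an approximation error and an estimation error:
$$\mathcal R(f)=\mathbb E[(\overline Y(X)-f(X))^2]+\sigma^2\int V\,d\lambda.\tag{3}$$

The cubic (1) comes from a change of measure of the kind used in Wald's likelihood ratio identity. Suppose that feature $1$ is strong. Let $z\ge1$ solve
$$(1-p_1)z+p_1z^3/2=1,$$
so that $z=y$ when $p_1=1/S$. Let $\mathbb Q$ be the law under which the $J_s$ are independent with probabilities $q_1=p_1z^3/2$ and $q_j=p_jz$ for $j\ne1$. If the sequence $(j_1,\dots,j_s)$ contains $k_1$ ones, then
$$2^{-k_1}\,\mathbb P(J_1=j_1,\dots,J_s=j_s)=z^{-(s+2k_1)}\,\mathbb Q(J_1=j_1,\dots,J_s=j_s).\tag{4}$$

In the rest of this section we use balanced stopping. Write $K=K(\tau)$ and $\kappa=\min_{j\in\mathcal S}K_j$. For an integer vector $k$, put $|k|=\sum_j|k_j|$ and $k_*=\min_{j\in\mathcal S}k_j$. The quantity compared with $m$ in (2) increases by at least $1$ and at most $3$ at each step. Hence
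$$m\le\tau+2\kappa\le m+2,\qquad m/3\le\tau\le m.\tag{5}$$

**Lemma 1.** *Let $\nu(k)=2^{-k_*}\mathbb P(K=k)$ and $a_i=2^{-i}\mathbb P(\kappa=i)$. Then*
$$\mathbb E\,2^{-\kappa}\le Sy^{-m},\qquad \mathbb E\,4^{-\kappa}\le Sy^{-m}e^{-cm},$$
$$\sum_k\nu(k)^2\le Cy^{-2m}m^{-(S-1)/2},\qquad \sum_ia_i^2\le Cy^{-2m}m^{-1/2}.$$

*Proof.* Suppose that $k_1=k_*$. Summing (4) over the sequences that stop at $k$, and using (5), gives
$$\nu(k)\le y^{-m}\,\mathbb Q(K=k).\tag{6}$$
The function $\nu$ is symmetric in the strong features, so summing (6) gives the first bound. In the same way,
$$\mathbb E\,4^{-\kappa}\le Sy^{-m}\,\mathbb E_{\mathbb Q}2^{-K_1(\lceil m/3\rceil)}\le Sy^{-m}(1-q_1/2)^{m/3}.$$

By Stirling's formula, a multinomial law with $s$ trials and $D$ cells of fixed positive probabilities has largest atom $O(s^{-(D-1)/2})$. Since $\mathbb Q(K=k)\le\mathbb Q(K(|k|)=k)$, (5) and (6) give $\max_k\nu(k)\le Cy^{-m}m^{-(S-1)/2}$.

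If $K_1=\kappa=i$, then (5) leaves at most three values $s$ for $\tau$, each at least $m/3$. For each of them, $\mathbb Q(K_1(s)=i)\le Cm^{-1/2}$. Hence $\max_ia_i\le Cy^{-m}m^{-1/2}$. Multiplying these two maxima by $\sum_k\nu(k)=\sum_ia_i=\mathbb E\,2^{-\kappa}$ gives the last two bounds. ∎

### 3.1 Centered random forests

**Theorem 1 (Centered forests).** *Under Assumptions 1 and 2, the centered forest with balanced stopping and*
$$m=\big\lceil\log_2\big(n(\log n)^{(S-2)/2}\big)\big\rceil\tag{7}$$
*satisfies $\mathcal R(f)\le Cr_n$.*

*Proof.* Let $A_k(x)$ be the dyadic box containing $x$ with sides $2^{-k_j}$. The probabilities $\pi_k=\mathbb P(K=k)$ do not depend on $x$. The forest is therefore the mixture, with weights $\pi_k$, of the histogram estimators on the grids $\{A_k(x)\}$. Let $W_i^k$ be the weights of the $k$th histogram, let $\overline Y_k=\sum_iW_i^kf(X_i)$, and let $P_kf(x)$ be the mean of $f$ on $A_k(x)$. By (5),
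$$2^{|k|}\le4\cdot2^m4^{-k_*}\quad\text{whenever }\pi_k>0.\tag{8}$$

*Approximation by cell means.* Let $E_l^j$ average a function over dyadic intervals of length $2^{-l}$ in coordinate $j$. Put $D_0^j=E_0^j$ and $D_l^j=E_l^j-E_{l-1}^j$ for $l\ge1$. The Haar projections $D_{\mathbf l}=\prod_{j\in\mathcal S}D^j_{l_j}$ are mutually orthogonal and sum to the identity. Moreover, $P_kf$ is the sum of the $D_{\mathbf l}f$ with $l_j\le k_j$ for all $j\in\mathcal S$. Hence
$$
\begin{aligned}
\Big\|f-\sum_k\pi_kP_kf\Big\|^2
&=\sum_{\mathbf l}\mathbb P(K_j<l_j\text{ for some }j\in\mathcal S)^2\,\|D_{\mathbf l}f\|^2\\
&\le S\sum_{j\in\mathcal S}\sum_{l\ge1}\mathbb P(\kappa<l)^2\,\|D_l^jf\|^2 .
\end{aligned}
$$
For $l\ge1$ we have $|D_l^jf|\le L2^{-l}$ and $2^{-l}\mathbb P(\kappa<l)=\sum_{i<l}2^{-(l-i)}a_i$. Young's convolution inequality and Lemma 1 give
$$\Big\|f-\sum_k\pi_kP_kf\Big\|^2\le S^2L^2\sum_ia_i^2\le Cy^{-2m}m^{-1/2}.\tag{9}$$

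*Fluctuation of the design.* The number $N$ of observations in $A_k(x)$ is $\mathrm{Bin}(n,2^{-|k|})$. Thus $\mathbb E[\mathbf 1_{\{N>0\}}/N]\le2^{|k|+1}/n$ and $\mathbb P(N=0)\le e^{-n2^{-|k|}}\le(2^{|k|}/n)^2$. Given $N$, with $N>0$, the variable $\overline Y_k(x)$ has mean $P_kf(x)$ and variance at most $S^2L^24^{-k_*}/N$. By (8),
$$\mathbb E[(\overline Y_k(x)-P_kf(x))^2]\le C(1+2^m/n)^2\,16^{-k_*}.\tag{10}$$
Minkowski's inequality and the bound on $\mathbb E\,4^{-\kappa}$ now give
$$\mathbb E\Big[\Big(\overline Y(X)-\sum_k\pi_kP_kf(X)\Big)^2\Big]\le C(1+2^m/n)^2y^{-2m}e^{-cm}.\tag{11}$$

*Estimation error.* As in [3, 8], we use the volume of the intersection of two leaves. Let $Z$ and $Z'$ count the points $X_2,\dots,X_n$ in $A_k(x)$ and $A_{k'}(x)$. Then
$$\mathbb E\frac1{(1+Z)^2}\le\mathbb E\frac2{(1+Z)(2+Z)}\le\frac{2\cdot4^{|k|}}{n^2},$$
and likewise for $Z'$. The two boxes intersect in volume $2^{-(|k|+|k'|+|k-k'|)/2}$. By Cauchy–Schwarz,
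$$
\begin{aligned}
\mathbb E\sum_iW_i^k(x)W_i^{k'}(x)
&=n\,\lambda(A_k(x)\cap A_{k'}(x))\,\mathbb E\frac1{(1+Z)(1+Z')}\\
&\le\frac2n\,2^{(|k|+|k'|-|k-k'|)/2}.
\end{aligned}\tag{12}
$$
By (8), $2^{|k|/2}\pi_k\le2\cdot2^{m/2}\nu(k)$. Since $2^{-|k|/2}$ is summable over $\mathbb Z^d$,
$$V(x)\le\frac{8\cdot2^m}n\sum_{k,k'}\nu(k)\nu(k')2^{-|k-k'|/2}\le\frac{C2^m}n\sum_k\nu(k)^2\le\frac{C2^my^{-2m}}{n\,m^{(S-1)/2}}.\tag{13}$$

Finally, $y^{-2m}=2^{-\beta m}$. With the choice (7), the bounds (9) and (13) are both of order $r_n$, and (11) is smaller by a power of $n$. The result follows from (3). ∎

**Remark 2.** A finite forest suffices. Using $M$ independent trees adds at most $1/M$ times the error of one tree. By (8), (10) and (12), that error is at most $C(1+2^m/n)^2\,\mathbb E\,4^{-\kappa}\le Cn^{-\beta/2-c}$. Theorem 1 therefore holds as soon as $M\ge n^{\beta/2}$, and $\beta/2<1/4$.

### 3.2 Median random forests

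Rule (2) uses only the numbers of cuts along the features, so it applies unchanged to median trees.

**Theorem 2 (Median forests).** *Let $m=\lfloor\log_2n\rfloor-1$ and $n_0=2^{m+1}-1$. Under Assumptions 1 and 2, the median forest with balanced stopping satisfies*
$$\mathcal R(f)\le2S^2(3SL+2\sigma)^2\,n^{-\beta}.$$

*Proof.* Given the data and the subsample, the prediction at $x$ depends only on the features drawn along the path to $x$. The forest is therefore unchanged if all nodes of depth $s-1$ use one common feature $J_s$. Make this change, and condition on $J=(J_1,J_2,\dots)$. This fixes $\tau$, $K$ and $\kappa$.

A node of depth $s-1$ contains $2N_s-1$ observations, where $N_s=2^{m+1-s}$. Given the earlier cuts, its relative cut position $U$ has law $\mathrm{Beta}(N_s,N_s)$. The test point enters each child with probability equal to the child's relative volume. Given the past, the fraction of the side that it keeps thus has second moment
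$$\mathbb E[U^3+(1-U)^3]=\frac14\Big(1+\frac3{2N_s+1}\Big).$$
Since $\sum_{s\le m}3/(2N_s+1)\le3/2$, the $j$th side of $\mathbf t(X)$ has second moment at most $e^{3/2}4^{-K_j}$. For strong $j$, this is at most $9\cdot4^{-\kappa}$.

Each leaf contains $2^{m+1-\tau}-1\ge2^{m-\tau}\ge4^{\kappa-1}$ observations, by (5). Bounding the variation of $f$ and the noise separately, we obtain
$$\mathbb E[(\widehat Y(X;\Theta)-f(X))^2\mid J]^{1/2}\le(3SL+2\sigma)2^{-\kappa}.$$
Minkowski's inequality over $J$ and Lemma 1 give $\mathcal R(f)^{1/2}\le S(3SL+2\sigma)y^{-m}$. To finish, use $2^m>n/4$ and $4^\beta<2$. ∎

Table 1 compares the exponents. For $S=2$, balanced stopping closes about half of the gap to the minimax exponent. As $S\to\infty$, both $S\alpha_S$ and $S\beta_S$ tend to $1/\log2$, whereas the minimax value is $2$. The next section shows that pruning cannot reduce the remaining gap.

| $S$ | Biau [3] | Klusowski [8], $\alpha_S$ | Balanced stopping, $\beta_S$ | Minimax |
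|---|---|---|---|---|
| 2 | 0.351 | 0.454 | 0.476 | 0.500 |
| 3 | 0.265 | 0.345 | 0.365 | 0.400 |
| 5 | 0.178 | 0.233 | 0.245 | 0.286 |
| 10 | 0.098 | 0.129 | 0.133 | 0.167 |

*Table 1. Exponents of $1/n$ in the mean squared error.*

## 4 Tightness of bounds

We state the lower bounds for $\widehat Y=\mathbb E_\Theta\widehat Y(\cdot\,;\Theta)$. They also apply to finite forests, even when the trees are pruned jointly or share a second sample. Indeed, averaging such a forest over its auxiliary randomness can only reduce its error. The average has the form above once the index of a uniformly chosen tree is included in $\Theta$.

Two facts will be used repeatedly. First, for every $x$ and every $g\in L^2(\lambda)$, Cauchy–Schwarz gives
$$\Big(\mathbb E\sum_iW_i(x)g(X_i)\Big)^2\le n\|g\|^2\,V(x).\tag{14}$$
Second, consider an oracle pruning. Let $f_{\mathbf t}$ be the mean of $f$ on $\mathbf t$, and let $\theta(x)$ be the probability, given $\Theta$, that $\mathbf t(x)$ is nonempty. Then $\mathbb E[\widehat Y(x;\Theta)\mid\Theta]=\theta(x)f_{\mathbf t(x)}$, so
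$$b(x):=f(x)-\mathbb E\widehat Y(x)=\mathbb E\big[f(x)-f_{\mathbf t(x)}+(1-\theta(x))f_{\mathbf t(x)}\big].\tag{15}$$
The approximation error in (3) is at least $\|b\|^2$.

### 4.1 Pruned centered trees

**Theorem 3.** *Let $f(x)=\sum_{j\in\mathcal S}w_jx^{(j)}$ with all $w_j>0$, and let Assumption 1 hold. For all split probabilities, every subsample size and every oracle pruning, the centered forest satisfies*
$$\mathcal R(f)\ge c\,r_n,$$
*where $c>0$ depends only on $d$, $S$, $\sigma$ and $\min_jw_j$.*

*Proof.* We fix a reference depth on each branch. Stopping before it costs bias, and stopping after it costs variance.

*The reference depth.* Relabel the features so that $1,2\in\mathcal S$ and $p_1=\min_{j\in\mathcal S}p_j$. Put $\delta=1/S-p_1\ge0$. Every weak feature has $p_j\le S\delta$. Take $z$ and $\mathbb Q$ from (4). The map $z\mapsto p_1=(z-1)/(z-z^3/2)$ is smooth and increasing from $[1,y]$ onto $[0,1/S]$. Hence $\delta\le C(y-z)$, which gives $z\le ye^{-c\delta}$.

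Take $m$ from (7), and define
$$\tau_1=\min\{s:s+2K_1(s)\ge m\}\le m,$$
$$\mathcal K=\Big\{k\in\mathbb Z_{\ge0}^d:\ m\le|k|+2k_1\le m+2,\quad \big|k_j-q_j|k|\big|\le\sqrt{2dq_jm}\ \text{ for all }j\Big\}.$$
Kolmogorov's maximal inequality and a union bound give $\mathbb Q(K(\tau_1)\in\mathcal K)\ge1/2$. Along the path to $x$, set
$$\xi(x)=2^{-K_1(\tau_1)}\mathbf 1_{\{K(\tau_1)\in\mathcal K\}}.$$
By (4), for every $x$,
$$\mathbb E\,\xi(x)\ge z^{-m-2}/2\ge c\,y^{-m}e^{c\delta m}.\tag{16}$$

For $k\in\mathcal K$ we have $(1+2q_1)|k|=m+O(\sqrt m)$, so each $k_j$ lies in a fixed interval of length $O(\sqrt m)$. For weak $j$ we also have $k_j\le C(1+\delta m)$, because $q_j\le yS\delta$. Once the other coordinates are fixed, $k_2$ has at most three possible values. With $\Lambda=\{k_1+1:k\in\mathcal K\}$, it follows that
$$\#\Lambda\le C\sqrt m,\qquad \#\mathcal K\le Cm^{(S-1)/2}(1+\delta m)^{d-S}.\tag{17}$$

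*Stopping early.* We test the bias against a Riesz product, a device familiar from discrepancy theory [7]. Let $\rho_l(t)$ be $1$ or $-1$ according as the $l$th binary digit of $t$ is $1$ or $0$. Put $\eta=(\#\Lambda)^{-1/2}$, and let $\mu$ be the probability measure with density
$$\prod_{l\in\Lambda}\big(1+\eta\rho_l(x^{(1)})\big).$$
Under $\mu$, all the signs $\rho_l(x^{(j)})$ are independent. They have mean $\eta$ if $j=1$ and $l\in\Lambda$, and mean zero otherwise. In particular, $H=\{x^{(1)}\ge1/2\}$ has $\mu(H)\ge1/2$. The density has squared norm $(1+\eta^2)^{\#\Lambda}\le e$.

On a dyadic box $A$ with sides $2^{-k_j}$,
$$f(x)-f_A=\sum_{j\in\mathcal S}w_j\sum_{l>k_j}2^{-l-1}\rho_l(x^{(j)}).$$
Consequently,
$$\int_A(f-f_A)\,d\mu=\mu(A)\,w_1\eta\sum_{l\in\Lambda,\ l>k_1}2^{-l-1}.$$
Apply this to each leaf. If $\xi(x)>0$ and $T\le\tau_1$ at $x$, the sum for the leaf $\mathbf t(x)$ contains the term $l=K_1(\tau_1)+1$, which equals $\xi(x)/4$. Thus
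$$\int(f(x)-f_{\mathbf t(x)})\,d\mu(x)\ge\frac{w_1\eta}4\int\xi\,\mathbf 1_{\{T\le\tau_1\}}\,d\mu.$$
Also, $f_{\mathbf t(x)}\ge0$ everywhere, and $f_{\mathbf t(x)}\ge w_1/2\ge w_1\eta\xi(x)/4$ on $H$. By (15) and Cauchy–Schwarz,
$$\sqrt e\,\|b\|\ge\int b\,d\mu\ge\frac{w_1\eta}4\int_H\mathbb E\big[\xi\,(\mathbf 1_{\{T\le\tau_1\}}+1-\theta)\big]\,d\mu.\tag{18}$$

*Stopping late.* Fix $x$ and take $g=\max_{k\in\mathcal K}2^{|k|/2}\mathbf 1_{A_k(x)}$, so that $\|g\|^2\le\#\mathcal K$. If $\xi(x)>0$ and $T>\tau_1$, the leaf lies in $A_{K(\tau_1)}(x)$. On that box, $g\ge2^{\tau_1/2}\ge2^{m/2}\xi(x)$. By (14) and Cauchy–Schwarz,
$$\Big(e\int V\,d\lambda\Big)^{1/2}\ge\int\sqrt V\,d\mu\ge\Big(\frac{2^m}{n\,\#\mathcal K}\Big)^{1/2}\int_H\mathbb E\big[\xi\,\theta\,\mathbf 1_{\{T>\tau_1\}}\big]\,d\mu.\tag{19}$$

By (7) and (17), the factors in front of the last integrals in (18) and (19) are both at least $cm^{-1/4}(1+\delta m)^{-(d-S)/2}$. The two multipliers of $\xi$ sum to at least one. Adding the inequalities and using (3) and (16), we obtain
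$$\mathcal R(f)^{1/2}\ge c\,m^{-1/4}y^{-m}\,\frac{e^{c\delta m}}{(1+\delta m)^{(d-S)/2}}\ge c\,m^{-1/4}y^{-m}\ge c\,r_n^{1/2}.\qquad∎$$

### 4.2 General cut positions

One might hope to gain more by also moving the cuts, for instance by cutting elongated nodes unevenly. Consider any axis-aligned binary tree grown from $\Theta$ and $X_1,\dots,X_n$, without reference to $f$. On the path to the test point $X$, let $U_s\in[0,1]$ be the relative position of the $s$th cut within the side being cut. Let
$$R_s=\lambda(\mathbf t_s)/\lambda(\mathbf t_{s-1})\in\{U_s,1-U_s\}.$$
A node that cannot be cut is continued by trivial cuts, with $U_s=0$ and $R_s=1$, along features drawn as before. Let $\mathcal H_s$ be the $\sigma$-field generated by $(J_i,U_i,\mathbf t_i)_{i\le s}$.

**Assumption 3.** Some strong feature, labeled $1$, satisfies
$$\mathbb P(J_{s+1}=1\mid\mathcal H_s,U_{s+1})\le1/S\qquad\text{for all }s\ge0.$$

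This holds whenever features are drawn with fixed probabilities and, given the past, the position of a cut is independent of its feature. It covers centered trees, trees with uniform cuts [1], median trees, and quantile trees [15] with the convention of Section 2. It also allows the position to depend on the depth, shape and location of the node.

**Theorem 4.** *Let Assumptions 1 and 3 hold.*

*(a) For every response-free pruning and every oracle pruning,*
$$\sup_{f\in\mathcal F}\mathcal R(f)\ge c\,n^{-\beta_S}(\log n)^{-(d+1)}.$$

*(b) Suppose that the pruning is response-free, and that $J_1,J_2,\dots$ are i.i.d. and independent of $(T,R_1,R_2,\dots)$. Then*
$$\sup_{f\in\mathcal F}\mathcal R(f)\ge c\,n^{-\alpha_S}(\log n)^{-(d+1)}.$$

Part (b) applies to the four models just named when they are stopped at a given depth, volume or number of observations. In each model, the volumes and counts along the path evolve by transitions that do not depend on the features drawn.

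*Proof.* Let $\ell_s$ be the first side length of $\mathbf t_s$, and let $v_s=(n\lambda(\mathbf t_s))^{-1/2}$.

*Reduction to the geometry of one leaf.* We claim that for every $h\in[n^{-1/2},1]$, some $f_h\in\mathcal F$ satisfies
$$\mathcal R(f_h)\ge c\,(\log n)^{-(d-1)}\,h^2\,\mathbb P(\max\{\ell_T,v_T\}\ge h)^2.\tag{20}$$
For an oracle pruning, $T$ is here the depth chosen for $f_h$. The probability in (20) is at most $\Pi_1+\Pi_2$, where
$$\Pi_1=\mathbb P(\ell_T\ge h\text{ or }\mathbf t_T\text{ is empty}),\qquad \Pi_2=\mathbb P(v_T\ge h\text{ and }\mathbf t_T\text{ is nonempty}).$$

For $\Pi_2$ we follow the idea of [10]. Put $\epsilon=1/(nh^2)\in[1/n,1]$. Every box of volume at most $\epsilon$ containing $x$ lies in the set $\{x':\prod_j|x'^{(j)}-x^{(j)}|\le\epsilon\}$. Within the cube, this set has volume at most
$$2^d\epsilon\sum_{i=0}^{d-1}\frac{\log^i(1/\epsilon)}{i!}\le C\epsilon(\log n)^{d-1}.$$
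Take its indicator as $g$ in (14), and apply Jensen's inequality over $x$. This gives $\int V\,d\lambda\ge ch^2\Pi_2^2(\log n)^{-(d-1)}$.

For $\Pi_1$, put $\omega=4/h$ and $c_0=\min\{B/3,L/4\}$. On an interval of length at least $h$, the mean of a unit sinusoid of angular frequency $\omega$ is at most $1/2$ in absolute value. At frequency $2\omega$, it is at most $1/4$.

Suppose first that the pruning is response-free. The functions $c_0h\cos(\omega x^{(1)})$ and $c_0h\sin(\omega x^{(1)})$ belong to $\mathcal F$ and are fitted with the same weights. Their approximation errors sum to
$$c_0^2h^2\,\mathbb E\Big|1-\sum_i\mathbb E_\Theta[W_i(X)]\,e^{\mathrm i\omega(X_i^{(1)}-X^{(1)})}\Big|^2
\ge c_0^2h^2\Big(\mathbb E\Big[1-\sum_iW_i(X)\cos\big(\omega(X_i^{(1)}-X^{(1)})\big)\Big]\Big)^2.$$
The variable inside the last expectation is nonnegative, and equals $1$ on an empty leaf. Given the data, the tree and the leaf, the weights are fixed and $X$ is uniform on the leaf. The variable therefore has conditional mean at least $1/2$ when $\ell_T\ge h$. So one of the two functions has approximation error at least $c_0^2h^2\Pi_1^2/8$.

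For an oracle pruning, take $f=f_h=c_0h(2+\cos(\omega x^{(1)}))\in\mathcal F$. On an interval of length at least $h$, the cosine has variance at least $\frac12-\frac18-\frac14=\frac18$. Integrating (15) against $f$, leaf by leaf, gives
$$3c_0h\,\|b\|\ge\int fb\,d\lambda=\mathbb E\big[(f(X)-f_{\mathbf t(X)})^2+(1-\theta(X))f_{\mathbf t(X)}^2\big]\ge c_0^2h^2\Pi_1/8.$$
This completes the proof of (20).

*Choice of scale.* If a random variable $G$ takes values in $[n^{-1/2},1]$, then
$$\mathbb EG=n^{-1/2}+\int_{n^{-1/2}}^1\mathbb P(G\ge h)\,dh\le\big(1+\tfrac12\log n\big)\sup_{n^{-1/2}\le h\le1}h\,\mathbb P(G\ge h).\tag{21}$$
Suppose that $G$ does not depend on $f$ and that $G\le\max\{\ell_T,v_T\}$. Then (20) and (21) yield
$$\sup_{f\in\mathcal F}\mathcal R(f)\ge c\,(\mathbb EG)^2(\log n)^{-(d+1)}.\tag{22}$$

*Part (a).* Take $G=\inf_s\max\{\ell_s,v_s\}$, which depends only on the unpruned tree and $X$. Put $M_s=\ell_s^{1-\beta}v_s^\beta$. By Lemma 4, we have $\mathbb EG\ge n^{-\beta/2}/4$ provided that
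$$\mathbb E[\min\{4,M_{s+1}/M_s\}\mid\mathcal H_s]\ge1.\tag{23}$$

To verify (23), condition also on $U_{s+1}$, and put $u=\min\{U_{s+1},1-U_{s+1}\}$. The case $u=0$ is trivial. Whichever feature is drawn, $X$ enters a child of relative volume $r$ with probability $r$. The ratio $M_{s+1}/M_s$ is then $r^{1-3\beta/2}\le1$ if $J_{s+1}=1$, and $r^{-\beta/2}\ge1$ otherwise. With $p=1/S$, Assumption 3 bounds the conditional expectation from below by
$$\sum_{r=u,\,1-u}r\big[(1-p)\min\{4,r^{-\beta/2}\}+p\,r^{1-3\beta/2}\big].$$
If $u^{-\beta/2}\le4$, this is at least $1$ by Lemma 3(i). Otherwise it is at least $4(1-p)u+(1-u)^2\ge1$. This proves (23), and (a) follows from (22).

*Part (b).* Take $G=\min\{1,\max\{\ell_T,v_T\}\}$, and put $\bar\ell_s=\prod_{i\le s}(1-p+pR_i)$. By independence, $\mathbb E[\ell_T\mid T,R_1,R_2,\dots]\ge\bar\ell_T$. Since $G=\max\{\ell_T,\min\{1,v_T\}\}$, Jensen's inequality gives
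$$\mathbb EG\ge\mathbb E\max\{\bar\ell_T,\min\{1,v_T\}\}\ge\mathbb E\inf_s\max\{\bar\ell_s,v_s\}.$$
Write $\alpha=\alpha_S$, and now put $M_s=\bar\ell_s^{\,1-\alpha}v_s^\alpha$. Because $\alpha/2=\gamma(1-\alpha)$,
$$M_{s+1}/M_s=\big((1-p+pR_{s+1})R_{s+1}^{-\gamma}\big)^{1-\alpha}.$$
On the larger child, this ratio lies between $1-u$ and $\sqrt2$. If it is at most $4$ on the smaller child, then (23) follows from Lemma 3(ii) and Jensen's inequality. Otherwise the conditional expectation is at least $4u+(1-u)^2\ge1$. Lemma 4 gives $\mathbb EG\ge n^{-\alpha/2}/4$, and (22) completes the proof. ∎

**Remark 3.** The functions $f_h$ depend on one feature, and the proof uses $S$ only through Assumption 3. If features are drawn uniformly from all $d$, part (a) therefore holds with $\beta_d$, even for functions of one variable. Pruning is no substitute for tuning the split probabilities.

**Remark 4.** The conditioning on $U_{s+1}$ in Assumption 3 cannot be dropped. A rule that sees the feature first can bisect when that feature is next in a cyclic schedule, and make a trivial cut otherwise. This produces a regular grid and attains the minimax rate.

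Our lower bounds do not cover cuts that depend on the responses, or pruning that uses the same responses as the leaf averages. We have also determined the optimal power of $\log n$ only for oracle prunings of centered trees. For median trees and general cut positions, the exponent is exact and a logarithmic gap remains.

## Appendix A. Supplementary results

Throughout, $p=1/S\le1/2$.

**Lemma 2.** *We have $\alpha_S<\beta_S<2/(S+2)$, and $S\beta_S\to1/\log2$ as $S\to\infty$.*

*Proof.* Let $I\sim\mathrm{Bern}(p)$. The function
$$F(t)=2^{t/2}\,\mathbb E\,2^{-(1-t)I}=(1-p)2^{t/2}+p\,2^{3t/2-1}$$
is increasing, and $F(\beta_S)=1$ by (1). For $0<t<1$, two applications of Jensen's inequality give
$$2^{t/2-(1-t)p}<F(t)<2^{t/2-(1-t)\gamma}.$$
The left side equals $1$ at $t=2/(S+2)$, and the right side equals $1$ at $t=\alpha_S$. This proves the inequalities. Finally, (1) reads $y-1=p(y-y^3/2)$, so $y-1\sim p/2$ as $p\to0$. ∎

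The next lemma is the reason that no cut position improves on the midpoint.

**Lemma 3.** *For $0<u<1$, with equality at $u=1/2$,*

*(i)* $\displaystyle\sum_{r=u,\,1-u}\big[(1-p)r^{1-\beta/2}+p\,r^{2-3\beta/2}\big]\ge1$;

*(ii)* $\displaystyle\sum_{r=u,\,1-u}r\log\big((1-p+pr)r^{-\gamma}\big)\ge0$.

*Proof.* Put $w=(2u-1)^2$. For $\zeta>0$,
$$u^\zeta+(1-u)^\zeta=2^{1-\zeta}\sum_{i\ge0}\binom{\zeta}{2i}w^i,\tag{24}$$
and the series converges absolutely for $0\le w\le1$.

(i) By Lemma 2, $\zeta_1=1-\beta/2$ lies in $(0,1)$ and $\zeta_2=2-3\beta/2$ lies in $(1,2)$. The left side equals $1$ at $w=0$, by (1), and also at $w=1$. It therefore has the form $1+\sum_{i\ge1}c_iw^i$, where $\sum_ic_i=0$ and
$$c_i=(1-p)2^{1-\zeta_1}\binom{\zeta_1}{2i}+p\,2^{1-\zeta_2}\binom{\zeta_2}{2i}.$$
The first term is negative and the second is positive. The ratio of the second to the absolute value of the first is a constant multiple of
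$$\prod_{l=2}^{2i-1}\frac{l-\zeta_2}{l-\zeta_1},$$
which is strictly decreasing in $i$. Hence there is $i_0$ with $c_i\ge0$ for $i\le i_0$ and $c_i\le0$ for $i>i_0$. It follows that $\sum_ic_iw^i\ge w^{i_0}\sum_ic_i=0$.

(ii) Using $w^i\le w^2$ for $i\ge2$,
$$-\sum_{r=u,\,1-u}r\log r=\log2-\sum_{i\ge1}\frac{w^i}{2i(2i-1)}\ge(1-w)\Big(\log2+\big(\log2-\tfrac12\big)w\Big).\tag{25}$$
On the other hand,
$$-\sum_{r=u,\,1-u}r\log(1-p+pr)=\frac{1-w}4\sum_{k\ge1}\frac{p^k}k\big[u^{k-1}+(1-u)^{k-1}\big].\tag{26}$$
The bracket equals $2^{2-k}$ for $k=1,2$. For $k\ge3$, (24) shows that it is a polynomial in $w$ with constant term $2^{2-k}$ and nonnegative coefficients summing to $1$. It is then at most $2^{2-k}+w$. Since $-\log(1-p/2)=\gamma\log2$, the quantity (26) is at most
$$(1-w)(\gamma\log2+p^3w/6).$$
Finally, $p^3/6\le p/24\le\gamma(\log2-\frac12)$, because $\gamma\ge p/2$. Thus (26) is at most $\gamma$ times the left side of (25), which proves (ii). ∎

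The last lemma bounds the value of the best depth chosen in hindsight. The truncation at $4$ controls the overshoot caused by very uneven cuts.

**Lemma 4.** *Let $(a_s)$ and $(v_s)$ be positive processes adapted to $(\mathcal H_s)$. Suppose that $a_s$ is nonincreasing with $a_0=1$, and that $v_s$ is nondecreasing with constant $v_0\le1$. Let $0<\zeta<1$. If $M_s=a_s^{1-\zeta}v_s^\zeta$ satisfies (23) for every $s$, then*
$$\mathbb E\inf_s\max\{a_s,v_s\}\ge v_0^\zeta/4.$$

*Proof.* The process $\widetilde M_s=M_0\prod_{i=1}^s\min\{4,M_i/M_{i-1}\}$ is a submartingale, and $\widetilde M_s\le M_s$. Let $N=\inf\{s:v_s>a_s\}\ge1$. For $s<N$ we have $\widetilde M_s\le M_s\le a_s\le1$. The process stopped at $N$ is therefore bounded by $4$, and it converges to a limit $Z$ with $\mathbb EZ\ge M_0=v_0^\zeta$.

If $N=\infty$, then $Z\le\inf_sa_s$. If $N<\infty$, then
$$a_s\ge a_{N-1}\ge\widetilde M_{N-1}\ge Z/4\quad(s<N),\qquad v_s\ge v_N\ge M_N\ge Z\quad(s\ge N).$$
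In either case, $\inf_s\max\{a_s,v_s\}\ge Z/4$. ∎
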